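# Convex quadratic fractional programs and ratio games in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran and Tamir showed that two problems with algebraic optimal values can be solved exactly in polynomial time. One is the minimization, over a polyhedron, of a nonnegative convex quadratic divided by a positive concave quadratic. The other is the ratio game with a positive denominator matrix. We solve both in strongly polynomial time. The value is returned as a designated real root of a polynomial, together with optimal solutions when they exist. A rational interval isolating the root cannot in general be computed within such a bound. Both algorithms come from a theorem on monotone linear complementarity problems with one parameter. They use OpenAI's recent algorithm for maximum-norm contractions as a subroutine.

*Key words:* Algebraic Numbers, Strongly Polynomial Algorithms, Parametric Search, Fractional Programming, Ratio Games.

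## 1. Introduction

An irrational optimal value can be identified by bisection, if the search continues until only one algebraic number of the relevant degree and height remains. The number of steps then grows with the length of the data. We show that this growth can be avoided for the two problems of Chandrasekaran and Tamir [4].

The first is the quadratic fractional program

$$\lambda^*=\inf_{x\in S}\ \frac{\frac12x^TCx+b^Tx+a}{\frac12x^TDx+c^Tx+d},\qquad S=\{x\in\mathbb R^n: Ax\ge p,\ x\ge0\}. \tag{1}$$

Here $A$ is $m\times n$. As in [4], $S$ is nonempty, $C$ and $-D$ are symmetric positive semidefinite, and on $S$ the numerator is nonnegative and the denominator is positive. The second is the ratio game

$$v=\min_y\max_x\ \frac{x^TAy}{x^TBy}, \tag{2}$$

where $A$ and $B$ are $m\times n$, all entries of $B$ are positive, and $x,y$ are probability vectors.

The method of [4] solves $O(n^5L)$ quadratic programs for (1), where $L$ is the input length, and performs a similar search over linear programs for (2). Strongly polynomial algorithms are known for combinatorial problems with linear fractional objectives [15, 17]. Recently OpenAI [16] gave one for linear programming; see also [19]. For separable convex quadratic programs, Cui, Li and Miao [6] obtain an operation count that depends only on the constraint matrix. Better subroutines do not, however, shorten the bisection. To our knowledge, no polynomial bound independent of $L$ has been published for (1) or (2).

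The usual substitute for bisection is Megiddo's parametric search [15], which runs the subroutine at the unknown optimal parameter. Each comparison must then be a sign test on a polynomial of low degree in the parameter [21]. Strong polynomiality does not promise this, since a few multiplications can produce an exponential degree. We therefore construct a subroutine that needs only *relative approximations of minors* of its input. We then show that such approximations can be obtained at the unknown parameter in strongly polynomial time.

An algorithm is *strongly polynomial* here if it meets two conditions. On real data, it uses a number of additions, subtractions, multiplications, divisions and comparisons that is polynomial in the number of data. On rational data, all numbers it computes have polynomial length. An *explicit number* is a real number given by a nonzero polynomial and its position among the distinct real roots of that polynomial.

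**Theorem 1.** *Under the assumptions above, there are deterministic strongly polynomial algorithms for the following tasks.*

(i) *For* (1), *find $\lambda^*$ as an explicit number whose polynomial has degree at most $n+1$, decide whether the infimum is attained, and if so find a minimizer.*

(ii) *For* (2), *find $v$ as an explicit number whose polynomial has degree at most $2\min(m,n)$, and find optimal strategies for both players.*

*The vectors are returned as rational functions to be evaluated at the optimal value. All coefficients lie in the field generated by the data.*

On rational data, factoring [12] and root isolation [3] convert this output to the polynomial and interval of [4] in ordinary polynomial time. We show that the interval cannot be produced in strongly polynomial time.

Several ideas are borrowed. A search over column scalings, with polynomially many restarts, is the plan of the linear programming algorithm of [16]. We know that preprint through the accounts in [1, 7, 8, 20], and other parts of Sections 2 and 3 may have counterparts in it. The only result we use from it is Theorem 4 below. Replacing long numbers by short ones goes back to Frank and Tardos [9], and Lu, Xiao and Fang [13] combine such a replacement with contraction algorithms. The contribution claimed here is the treatment of the parameter, including a complementarity algorithm in the form that this requires.

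Section 2 studies the orders of magnitude of algebraic numbers. Section 3 solves complementarity problems from approximate minors, and Section 4 introduces the parameter. Theorem 1 is proved in Sections 5 and 6. Section 7 treats economic growth and stochastic games, and Section 8 concerns isolating intervals. The exponents in our bounds are very large, and we make no claim of practical efficiency.

## 2. Results on the magnitudes of algebraic numbers

Logarithms are to base 2. Fix $\xi\in\mathbb R^N$ and an integer $h\ge2$. A number is *$h$-simple* if it equals $p(\xi)$, where $p$ is an integer polynomial of degree at most $h$ whose coefficients have absolute sum at most $2^h$. A real number is *$h$-algebraic* if it is a root of a nonzero polynomial of degree at most $h$ with $h$-simple coefficients.

Let $\alpha$ and $\beta\ne0$ be $h$-algebraic, and let $P$ have degree at most $h$ and $h$-simple coefficients. Then $P(\alpha)$ and $\alpha/\beta$ are $h^{O(1)}$-algebraic. To see this, take defining polynomials $Q_1,Q_2$ for $\alpha,\beta$, with nonzero leading coefficients and $Q_2(0)\neq0$. The resultants $\mathrm{Res}_z(Q_1(z),y-P(z))$ and $\mathrm{Res}_z(Q_2(z),Q_1(yz))$ are nonzero polynomials in $y$, and their Sylvester determinants give the bounds.

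**Lemma 1.** *Let $\alpha\ne0$ be a root of a nonzero polynomial $\sum c_iy^i$ of degree at most $h$. Then there are $i<j$ with $c_ic_j\ne0$ and $1/h\le|\alpha|^{j-i}|c_j/c_i|\le h$.*

**Proof.** The terms $c_i\alpha^i$ sum to zero. So in absolute value the largest is at most $h$ times the second largest. □

A *relation of size $S$* for a real vector $\gamma$ is a nonzero integer vector $c$ with $\|c\|_\infty\le S$ and $|c^T\gamma|\le S$. The next theorem takes the place of a root separation bound. Its constants do not depend on $\xi$, and its proof is the pigeonhole argument of Siegel's lemma.

**Theorem 2.** *Let $K=N+2$ and $\Lambda=(3Kh)^{K+1}$. If $\alpha_1,\dots,\alpha_K$ are nonzero and $h$-algebraic, then $(\log|\alpha_1|,\dots,\log|\alpha_K|)$ has a relation of size $\Lambda$.*

**Proof.** Lemma 1 gives integers $1\le d_i\le h$ and nonzero $h$-simple numbers $p_i(\xi),r_i(\xi)$ with

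$$\bigl|\,d_i\log|\alpha_i|-\log|p_i(\xi)/r_i(\xi)|\,\bigr|\le\log h .$$

Put $t=(3Kh)^K$ and $W=Kht$. For $e\in\{0,\dots,t-1\}^K$, let $F_e=\prod_ip_i^{e_i}r_i^{t-e_i}$. A sum of the $F_e$ over a set of indices has degree at most $W$ and coefficients bounded by $t^K2^W$. The logarithm of the number of such polynomials is at most

$$(W+1)^N(W+K\log t+2)\le(3W)^{K-1}<t^K .$$

Hence two different sets of indices have the same sum. Cancel their common part and evaluate at $\xi$. A nonempty signed sum of the nonzero numbers $F_e(\xi)$ then vanishes. Its two largest terms, with indices $e\ne e'$, are within a factor $t^K$ in absolute value. With $c_i=(e_i-e_i')d_i$ we get $|c_i|\le ht\le\Lambda$ and

$$\Bigl|\sum c_i\log|\alpha_i|\Bigr|\le K\log t+Kt\log h\le\Lambda. \qquad\square$$

The following consequence is a nonlinear analogue of the lemma of Goemans used in [17].

**Corollary 1.** *Let $\rho_1,\dots,\rho_T$ be $h$-algebraic, with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$. Then $T\le K(1+\log(K\Lambda))$.*

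**Proof.** Let $r=1+\lfloor\log(K\Lambda)\rfloor$, and suppose $T>Kr$. The numbers $\gamma_j=\log\rho_{1+jr}$, $1\le j\le K$, satisfy $\gamma_1\ge2^r$ and $\gamma_{j+1}\ge2^r\gamma_j$. Take a relation of size $\Lambda$, and let $j$ be its last nonzero position. Then $\gamma_j\le\Lambda(1+\sum_{i<j}\gamma_i)\le K\Lambda2^{-r}\gamma_j<\gamma_j$, a contradiction. □

We next replace logarithms by short rationals. A *linear query* to real numbers $\gamma_i$ asks for the sign of $c_0+\sum c_i\gamma_i$, where the $c_i$ are integers. In this section and the next, time is counted in bit operations and includes writing the queries.

**Lemma 2** (Frank and Tardos [9]). *Given linear queries to $v\in\mathbb R^r$ and an integer $H\ge1$, one can find, in time polynomial in $r$ and $\log H$, an integer vector $\tilde v$ such that $c^Tv$ and $c^T\tilde v$ have the same sign for all integer $c$ with $\|c\|_1\le H$.*

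**Proof.** We recall the argument to show that linear queries suffice. If $v=0$, take $\tilde v=0$. Otherwise locate a coordinate of largest absolute value $\omega$, and let $Q=2^{r^2}(4H)^r$. Approximate $v/\omega$ within $1/(4HQ)$ by bisection. Simultaneous approximation [12] then gives an integer $1\le q\le Q$ and an integer vector $p$ with $\|qv/\omega-p\|_\infty\le1/(2H)$.

The vector $v'=qv-\omega p$ is an integer linear image of $v$ and has smaller support. The sign of $c^Tv$ is that of $c^Tp$ if the latter is nonzero, and that of $c^Tv'$ otherwise. Treat $v'$ recursively and return $(H\|\tilde v'\|_\infty+1)p+\tilde v'$. Each of the at most $r$ levels adds polynomially many bits to the coefficients. □

If $v=(1,\gamma)$, we divide $\tilde v$ by its first coordinate. We call the remaining coordinates an *$H$-copy* of $\gamma$.

**Lemma 3.** *Let $E$ be a positive integer. Suppose nonzero $h$-algebraic numbers $\delta_1,\delta_2,\dots$ arrive one at a time, and that we have linear queries to estimates $\gamma_i$ with $|\gamma_i-\log|\delta_i||\le1/(4E^2)$. There is a procedure that handles each arrival in time polynomial in $N,h,E$. It either assigns a rational $\tilde\gamma_i$ or declares a restart, and it declares at most $N+1$ restarts. Among the arrivals of any period without a restart,*

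$$\begin{aligned}
\textstyle\sum c_i\log|\delta_i|\ge r\ &\Longrightarrow\ \textstyle\sum c_i\tilde\gamma_i\ge r-1/E,\\
\textstyle\sum c_i\tilde\gamma_i\ge r\ &\Longrightarrow\ \textstyle\sum c_i\log|\delta_i|\ge r-1/E
\end{aligned}\tag{3}$$

*for all integer $c$ with $\|c\|_1\le E$ and all real $r$ with $|r|\le E$.*

**Proof.** Put $S_j=2^{K(K-j)}(K+1)\Lambda$. By Theorem 2, any $K$ estimates have a relation of size $S_K$. We keep a list $f=(f_1,\dots,f_j)$ of earlier estimates that has no relation of size $S_j$. It is initially empty, and necessarily $j<K$. We also keep an $H$-copy $\tilde f$ of $f$, where $H=(4EKS_0)^{E+3}$.

When an estimate $\gamma$ arrives, compute a $(K+1)S_0$-copy $\hat v$ of $(f,\gamma)$. For each integer size up to $S_0$, the two vectors have the same relations. Apply basis reduction [12] to the lattice $\{(c,c^T\hat v):c\in\mathbb Z^{j+1}\}$. If a relation of size $S_{j+1}$ exists, the first reduced vector gives one of size $2^KS_{j+1}=S_j$. So if that vector does not give a relation of size $S_j$, we may append $\gamma$ to $f$. In this case we recompute $\tilde f$ and declare a restart.

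Otherwise the relation found involves $\gamma$, since $f$ has none of size $S_j$. Write it as $e\gamma=p^Tf+\theta$, with $e\geq 1$ and $e,\|p\|_\infty,|\theta|\le S_0$. By bisection, find a multiple $\bar\theta$ of $1/(4E^2)$ within $1/(4E^2)$ of $\theta$. Put

$$\gamma^\circ=(p^Tf+\bar\theta)/e,\qquad \tilde\gamma=(p^T\tilde f+\bar\theta)/e .$$

Let $\|c\|_1\le E$, and let $r'$ be a multiple of $1/(2E)$ with $|r'|\le E+1$. Multiply $\sum c_i\gamma_i^\circ-r'$ by $4E^2$ and by the at most $E$ denominators $e$ that occur. The result is an integer combination of $1,f_1,\dots,f_j$ with absolute coefficient sum at most $H$. Hence $\sum c_i\gamma_i^\circ-r'$ and $\sum c_i\tilde\gamma_i-r'$ have the same sign. Moreover, $\sum c_i\gamma_i^\circ$ is within $1/(2E)$ of $\sum c_i\log|\delta_i|$. Rounding $r-1/(2E)$, respectively $r$, down to such an $r'$ gives the two implications. □

We shall also use standard facts about explicit numbers [3, Chapters 10, 11 and 14]. A root's position can be converted to and from the signs of the derivatives at that root. Quantifiers can be eliminated from formulas in a bounded number of variables. Both tasks take a number of arithmetic operations polynomial in the degrees and the size of the formula, and intermediate numbers have polynomial length on rational data. In particular, a number defined by such a formula from boundedly many explicit numbers can be made explicit, and compared with another, in strongly polynomial time.

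## 3. Complementarity problems with approximate minors

A real matrix $M$, not necessarily symmetric, is *monotone* if $x^TMx\ge0$ for all $x$. It is *positive definite* if the inequality is strict for $x\ne0$. Consider the problem

$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^Ts=0, \tag{4}$$

where $M$ is $k\times k$. In this section $M$ is positive definite. Its principal minors are then positive, and (4) has exactly one solution [5].

Write $z_i=x_i$ and $z_{-i}=s_i$. A *basis* is a set $J$ containing exactly one of $i,-i$ for each $i=1,\dots,k$. A *minor* will mean a $k\times k$ minor of $[I,-M,-q]$. The minor $\Delta_J$ formed by the columns of the variables in $J$ is nonzero. Solving for these variables gives the tableau

$$z_\ell=\sum_{j\in J}T_{\ell j}z_{-j}+t_\ell\qquad(\ell\in J). \tag{5}$$

The basis is *feasible* if $t\ge0$. Up to sign, each entry of $T$ and $t$ is a minor divided by $\Delta_J$. The matrix $T$ is again positive definite, and replacing the indices in $U\subseteq J$ by their negatives multiplies $|\Delta_J|$ by $\det T_{UU}$ [5]. Multiplying (5) by $z_{-\ell}$ and summing shows that the solution satisfies

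$$\sum_{j\in J}t_jz_{-j}\le0 . \tag{6}$$

Put

$$\eta=10^{-8}k^{-7},\qquad \mu=10^{-6}k^{-3},\qquad E=32k/\eta .$$

**Theorem 3.** *Let $M$ be positive definite. Suppose that for each minor $\delta$ we request, we are told its sign and, if $\delta\ne0$, are given an estimate within $1/(4E^2)$ of $\log|\delta|$. The estimates need be accessible only through linear queries. Then a feasible basis can be found deterministically in time polynomial in $k$.*

The proof uses the following result. We state it as in [20, Theorem 10]; Fearnley [8] gives an exposition.

**Theorem 4** (OpenAI [16, Theorem 8]). *Let $f:[-1,1]^k\to[-1,1]^k$ have Lipschitz constant at most $1-2^{-b}$ in the maximum norm. Suppose an oracle, given a dyadic point $x$ and a precision $j$, returns a point of the cube with $j$ binary places that is within $2^{-j}$ of $f(x)$. Then a deterministic algorithm finds a dyadic point within $2^{-r}$ of the fixed point, in time polynomial in $k+b+r$. The bound includes the lengths of all queries and answers.*

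For $w\in\mathbb R^k$ we use the convention $w_{-i}=-w_i$. For a nonzero vector $\zeta\ge0$ indexed by $\pm1,\dots,\pm k$, define

$$\Phi_\zeta(w)=\max_{\ell:\ \zeta_\ell>0}(\log\zeta_\ell-w_\ell).$$

This function is convex, and 1-Lipschitz in the maximum norm.

**Lemma 4.** *Let $R=2^b\ge2$. There is an algorithm that presents dyadic points $w\in[-R,R]^k$, receives arbitrary answers $\sigma(w)\in\{-1,1\}^k$, and outputs a basis $J$ in time polynomial in $k$ and $b$. This basis contains the support of every $\zeta$ whose positive entries have ratios less than $2^{R/4}$ and which satisfies*

$$\Phi_\zeta(w+\sigma(w))\le\Phi_\zeta(w)-1 \tag{7}$$

*at all presented points.*

**Proof.** Put $\kappa=1-1/R$. We run Theorem 4, rescaled to $[-R,R]^k$, and define the map $F$ as the queries arrive. At a query $w$, let $F_i(w)$ be the point nearest to $\kappa(w_i+\sigma_i(w))$ in

$$\bigcap_{w'}\ \bigl[F_i(w')-\kappa\|w-w'\|_\infty,\ F_i(w')+\kappa\|w-w'\|_\infty\bigr],$$

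where $w'$ ranges over the earlier queries. By induction these intervals meet pairwise, so their intersection is nonempty. The values lie in $[-R,R]$ and are dyadic, with at most $b$ more binary places than the longest query. We round them when answering.

At every stage, $F$ extends to a $\kappa$-contraction of the cube: take $\min_{w'}(F_i(w')+\kappa\|w-w'\|_\infty)$ and truncate to $[-R,R]$, as in [14]. So the guarantees of Theorem 4 apply. Ask for accuracy $1/8$, truncate the output to the cube, and present it as one last query $w$. Then $\|F(w)-w\|_\infty\le1/4$. Output a basis containing $\{\ell:w_\ell>0\}$.

Scale $\zeta$ so that its largest entry is 1, and write $\Phi=\Phi_\zeta$. Thus $\Phi(0)=0$. We claim that at every query, for every $\ell$ in the support of $\zeta$,

$$F_\ell(w)\ge\psi_\ell(w):=\log\zeta_\ell-\kappa(\Phi(w)-1).$$

By convexity and (7), the target value $\kappa(w_\ell+\sigma_\ell(w))$ is at least $\psi_\ell(w)$. Each upper endpoint $F_\ell(w')+\kappa\|w-w'\|_\infty$ is also at least $\psi_\ell(w)$, by induction and because $\psi_\ell$ is $\kappa$-Lipschitz. This proves the claim.

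At the last query we obtain $\Phi(w)-\frac14\le\Phi(F(w))\le\kappa(\Phi(w)-1)$, and so $\Phi(w)\le-R/4$. Therefore $w_\ell\ge\log\zeta_\ell+R/4>0$ on the support of $\zeta$. □

The minors are $(k^2+1)$-algebraic with respect to the $k^2+k$ entries of $M$ and $q$. We pass the nonzero minors we request to Lemma 3, and call a period without a restart a *phase*. Within a phase each minor is passed only once. Its *surrogate* is $\tilde\delta=\operatorname{sign}(\delta)2^{\tilde\gamma}$, and the surrogate of zero is zero. A tilde on a product or quotient of minors means that each minor is replaced by its surrogate.

Lemma 3 provides an a priori bound $|\tilde\gamma|\le\Gamma$, with $\log\Gamma$ polynomial in $k$. Put $Y=4k(4\Gamma+E+1)$.

**Lemma 5.** *Consider finitely many expressions $\varphi(y)=\pm\rho\,2^{\pm y_a\pm y_b}$ in at most $k+1$ real variables, with $a=b$ allowed. Each $\rho$ is a product of at most four factors $\delta^{\pm1}$, where the $\delta$ are nonzero minors, all of one phase. If a point $y$ satisfies $|\varphi(y)|\le8k$ for all $\varphi$, then some $\tilde y$ with $\|\tilde y\|_\infty\le Y$ satisfies $|\tilde\varphi(\tilde y)-\varphi(y)|\le\eta$ for all $\varphi$. Apart from the bound $Y$, the same holds with minors and surrogates interchanged.*

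**Proof.** If $|\varphi(y)|\ge\eta/4$, impose the two inequalities that fix $\log|\varphi|$ at its present value. Otherwise impose $\log|\varphi|\le\log(\eta/4)$. This gives a feasible system of inequalities

$$\pm y_a\pm y_b\le\sum c_i\log|\delta_i|+r,\qquad\|c\|_1\le4,\quad|r|\le\log(4/\eta).$$

Using signed indices, replace each inequality $y_a+y_b\le\beta$ by $\pi_a-\pi_{-b}\le\beta$ and $\pi_b-\pi_{-a}\le\beta$. Solutions pass between the two systems by $\pi_{\pm a}=\pm y_a$ and $y_a=(\pi_a-\pi_{-a})/2$.

The new system is feasible exactly when its graph has no negative simple cycle. Such a cycle has at most $4k$ arcs, so (3) applies to its length. Hence the system remains feasible if we substitute surrogates and add $1/E$ to each right-hand side. Shortest paths give a solution bounded by $Y$.

Expressions of the first kind keep their signs and change by at most $8k(2^{1/E}-1)\le\eta$. Those of the second kind stay at most $\eta/2$ in absolute value. The last assertion follows from the symmetry of (3). □

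**Lemma 6.** *Given a dyadic $w$, in time polynomial in $k$ and the length of $w$ we either reach a restart or find a basis $J$ such that*

$$H_{\ell j}:=\tilde T_{\ell j}2^{-w_\ell-w_j}\quad\text{satisfies}\quad|H_{\ell j}|\le8k\qquad(\ell,j\in J).$$

**Proof.** We pivot to increase a weighted determinant, as in [10]. Let $V(J)=\log|\tilde\Delta_J|+\sum_{\ell\in J}w_\ell$, and start from any basis. At each basis, request the minors of its tableau and the determinants of its neighbors, that is, the bases obtained by negating one or two indices. Let $\omega=\max\log|H_{\ell j}|$. Stop if $\omega\le\lfloor\log k\rfloor+3$. Otherwise move to the neighbor with the largest $V$.

A move increases $V$ by at least $\omega/2$. If $\omega$ is attained on the diagonal, one neighbor gains exactly $\omega$. Otherwise let it be attained at $\ell\ne j$, and put $U=\{\ell,j\}$. Splitting $T_{UU}$ into symmetric and skew parts gives

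$$T_{\ell j}^2\le4\max(T_{\ell\ell}T_{jj},\ \det T_{UU}).$$

By (3), either the gains from negating $\ell$ and $j$ separately sum to at least $2\omega-3$, or negating both gains at least $2\omega-3$. In both cases some neighbor gains at least $\omega-3/2\ge\omega/2$.

Now let $J'$ be any basis visited later, obtained from $J$ by negating a set $U$. The determinant of $T_{UU}$ is at most $k!$ times the largest absolute value of a term in its expansion. By (3),

$$V(J')-V(J)\le k\omega+k\log k+1\le2k\omega .$$

So each move closes at least a fraction $1/(4k)$ of the gap to the last basis visited. Each move also gains at least 1, and the initial gap is at most $2\Gamma+2k\|w\|_\infty$. The number of moves is therefore polynomial. □

We now specify the answers $\sigma(w)$. Assume $q\ne0$, so that $t\ne0$ in every tableau. Take $J$ and $H$ from Lemma 6. Let $u$ be the vector $(2^{-w_\ell}\tilde t_\ell)_{\ell\in J}$ divided by its maximum norm.

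By the last assertion of Lemma 5, $H$ is entrywise within $\eta$ of a matrix $(T_{\ell j}2^{-y_\ell-y_j})$, which is monotone. Round $H$ entrywise within $\eta$ to multiples of $\eta$, and add $2k\eta I$. The result $\bar H$ is monotone, and each row of $\bar H-H$ has absolute sum at most $3k\eta$. Round $u$ in the same way to $\bar u\in[-1,1]^J$.

A *trial pair* consists of $x\in[0,1]^J$ and a multiple $\tau$ of $\eta$ in $[0,10k^2]$ such that, with $s=\bar Hx+\tau\bar u$,

$$s_j\ge-\mu\quad(j\in J),\qquad\bar u^Tx\le\mu,\qquad x^Ts\le\mu .$$

**Lemma 7.** *There are no trial pairs $(x,\tau)$ and $(x',\tau')$ with $x_j\ge1/4$ and $s'_j\ge1/5$ for the same $j$.*

**Proof.** Such pairs would give $x^Ts'+x'^Ts\ge1/20-2k\mu>0.04$. Put $p=\mu-\bar u^Tx$ and $p'=\mu-\bar u^Tx'$. Both lie in $[0,2k]$. We have $x^T\bar Hx\le\mu+\tau p$, and likewise for $x'$. The Cauchy–Schwarz inequality for the symmetric part of $\bar H$ gives

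$$\begin{aligned}
x^Ts'+x'^Ts&\le2\sqrt{(\mu+\tau p)(\mu+\tau'p')}+\tau'(\mu-p)+\tau(\mu-p')\\
&\le\bigl(2\sqrt{\tau\tau'pp'}-\tau'p-\tau p'\bigr)+2\sqrt{41k^3\mu}+20k^2\mu .
\end{aligned}$$

The term in parentheses is nonpositive, and the rest is less than $0.02$. □

For each $j\in J$, we *reject* $j$ if some trial pair has $x_j\ge1/4$, and we reject $-j$ otherwise. This is decided by solving, for each of the polynomially many $\tau$, a convex quadratic program with short rational data [11]. Define $\sigma(w)$ by $\sigma_\ell(w)=-1$ for the rejected indices $\ell$.

**Proof of Theorem 3.** The entries of $q$ are minors up to sign, so we can detect $q=0$. In that case every basis is feasible. Otherwise run Lemma 4 with these answers, taking for $R$ the least power of 2 above $8Y$. Begin again at each restart. There are polynomially many phases, and each takes polynomial time.

Let $z$ be the solution of (4), and consider the last phase. For each tableau used in an answer, regard (6) and each row of (5) as a sum of at most $3k$ terms. Write the nonzero $z_\ell$ as $2^{y_\ell-y_0}$. In each sum, divide the nonzero terms by the absolute value of the largest. Apply Lemma 5 to all these quotients at once.

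Put $\zeta_\ell=2^{\tilde y_\ell-\tilde y_0}$ on the support of $z$, and $\zeta_\ell=0$ elsewhere. The positive entries of $\zeta$ have ratios at most $2^{2Y}<2^{R/4}$. Moreover, $\zeta$ satisfies the surrogate versions of (5) and (6) for all these tableaux, with an error in each sum of at most $3k\eta$ times the largest absolute value of its terms.

Fix a presented point $w$, with its basis $J$, and let $X=2^{\Phi_\zeta(w)}$. For $j\in J$ put

$$x_j=2^{w_j}\zeta_{-j}/X,\qquad s^\circ_j=2^{-w_j}\zeta_j/X,\qquad\tau^\circ=\max_{\ell\in J}2^{-w_\ell}|\tilde t_\ell|/X .$$

Then $x,s^\circ\in[0,1]^J$, $x^Ts^\circ=0$ and $u^Tx\le3k\eta$. Also

$$\|s^\circ-Hx-\tau^\circ u\|_\infty\le3k\eta\max(8k,\tau^\circ).$$

A row with $|u_\ell|=1$ shows that $\tau^\circ\le10k^2$. Round $\tau^\circ$ down to a multiple $\tau$ of $\eta$, and let $s=\bar Hx+\tau\bar u$. Then

$$\|s-s^\circ\|_\infty\le(30k^3+3k+10k^2+1)\eta\le\mu/k,\qquad \bar u^Tx\le 4k\eta\le\mu .$$

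So $(x,\tau)$ is a trial pair.

If $-j$ was rejected, then $x_j<1/4$. If $j$ was rejected, Lemma 7 gives $s_j<1/5$, and so $s_j^\circ<1/4$. Thus every rejected index $\ell$ has $2^{-w_\ell}\zeta_\ell<X/4$. The step from $w$ to $w+\sigma(w)$ doubles this quantity for rejected indices and halves it for the others. This proves (7).

By Lemma 4, the output basis contains the support of $z$. It is therefore feasible. □

## 4. The parametric problem

Now let $M(\lambda)$, $q(\lambda)$, a vector $g(\lambda)$ and a scalar $g_0(\lambda)$ have entries that are polynomials of degree at most $\nu$. The data are all their coefficients, together with two numbers $\lambda_0\le\lambda_1$.

**Theorem 5.** *Suppose that $M(\lambda)$ is monotone on $[\lambda_0,\lambda_1]$, and that some $\lambda^*$ in this interval has the following properties.*

(a) *For $\lambda_0\le\lambda<\lambda^*$, problem* (4) *is solvable and every solution has $g_0+g^Tx\ge0$.*

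(b) *For $\lambda^*<\lambda\le\lambda_1$, no solution has $g_0+g^Tx\ge0$.*

*Then a strongly polynomial algorithm finds $\lambda^*$ as an explicit number and decides whether* (4) *is solvable at $\lambda^*$. If it is, the algorithm returns a solution as a vector of rational functions evaluated at $\lambda^*$.*

We use the standard regularization $M(\lambda)+\varepsilon I$, with $\varepsilon>0$ [5]. Its minors are polynomials in $\lambda$ and $\varepsilon$, and each can be computed in strongly polynomial time by interpolation. A *coefficient polynomial* of such an expression is the coefficient of a power of $\varepsilon$, regarded as a polynomial in $\lambda$.

A basis *fits* $\lambda$ if it is feasible for all small $\varepsilon>0$. Some basis fits, because there are finitely many bases and the signs in their tableaux are eventually constant. So the regularized solution $x(\varepsilon)$ is a rational function of $\varepsilon$ for small $\varepsilon$.

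If $x^*$ solves the unregularized problem, monotonicity and complementarity give $\varepsilon\,x(\varepsilon)^T(x(\varepsilon)-x^*)\le0$. Then $x(\varepsilon)$ is bounded, and hence converges as $\varepsilon\downarrow0$. Conversely, a finite limit solves the unregularized problem. Call $\lambda$ *low* if a finite limit $x$ exists and $g_0+g^Tx\ge0$, and *high* otherwise. By (a) and (b), low points are at most $\lambda^*$, and high points are at least $\lambda^*$.

Write the basic solution of $J$ by Cramer's rule as $z_\ell=Z_\ell/\Delta_J$, with $Z_\ell=0$ outside $J$. Let $\mathcal C_J$ be the list of coefficient polynomials of $\Delta_J$, of the $Z_\ell$, and of $g_0\Delta_J+\sum_{i=1}^kg_iZ_i$.

The signs of $\mathcal C_J$ at $\lambda$ determine whether $J$ fits $\lambda$. If it does, they also determine whether $\lambda$ is low. Indeed, let $\varepsilon^r$ be the lowest power present in $\Delta_J$ at $\lambda$. The limit is finite exactly when no $Z_\ell$ contains a lower power. In that case both $x$ and $g_0+g^Tx$ are quotients of coefficients of $\varepsilon^r$.

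Call a number *critical* if it is $\lambda_0$, $\lambda_1$, or a real root of a nonzero member of some $\mathcal C_J$. Expanding the determinants shows that all coefficient polynomials have $h$-simple coefficients with respect to the data, for some $h$ polynomial in $k$ and $\nu$. Taking $h$ also to bound their degrees, every critical number is $h$-algebraic. Put $\vartheta=1/(16E^2)$.

**Lemma 8.** *Let $\lambda\in[\lambda_0,\lambda_1]$, possibly unknown. Suppose a subroutine returns, for any coefficient polynomial $P$ of a minor, an explicit number equal to $P(\lambda)$ times a factor in $[2^{-\vartheta},2^\vartheta]$. Suppose its outputs have polynomial degree and, on rational data, polynomial length. Then a basis that fits $\lambda$ can be found with polynomially many calls and strongly polynomial additional work.*

**Proof.** Run Theorem 3. When a minor is requested, call the subroutine on its coefficient polynomials. If all values are zero, so is the minor. Otherwise let $\delta$ be the first nonzero value, belonging to $\varepsilon^r$. It gives the sign of the minor for small $\varepsilon$.

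Find indices $i<j$ as in Lemma 1 for the polynomial defining $\delta$, by trying all pairs, and put $e=j-i$. Approximate $|\delta|^e|c_j/c_i|$ by a short rational using bisection, and multiply this rational by $|c_i/c_j|$. This gives a positive number $u$ in the field of the data such that $(\log u)/e$ is within $\vartheta$ of $\log|\delta|$.

Let $Q$ be $16E^2$ times the factorial of the degree bound. Choose a polynomially bounded integer $B$ such that $Q\sum_{i\geq0}|c_i|\le2^B$ for every linear query that Theorem 3 can make. Square the number 2 repeatedly, at most $B$ times, stopping if it reaches $\max(u,1/u)$. There are two cases.

- If $|\log u|\le2^B$, binary search finds $\lfloor\log u\rfloor$ and then the leading digits of $u$. From these compute a multiple $\gamma'$ of $\vartheta$ within $\vartheta$ of $(\log u)/e$.
- Otherwise call $u$ *extreme*, and keep $\gamma'=(\log u)/e$ in symbolic form.

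The estimate supplied to Theorem 3 is $\gamma'+r\log\varepsilon$. For small $\varepsilon$ its error is at most $4\vartheta=1/(4E^2)$.

A linear query is decided by the coefficient of $\log\varepsilon$ if that coefficient is nonzero. Otherwise, multiplied by $Q$, it asks for the sign of $b_0+\sum b_i\log u_i$. Here the $u_i$ are extreme, and the coefficients are integers with $\sum_{i\ge1}|b_i|\le2^B$ and $|b_0|\le2^{2B+1}$. If no $u_i$ occurs, we read off the sign of $b_0$. Otherwise we compute $2^{b_0}\prod u_i^{b_i}$ by repeated squaring and compare it with 1.

This takes polynomially many operations. On rational data, an extreme $u_i$ has length at least $2^B$, and its length is also polynomial in the input length. So whenever powers are formed, $2^B$ is polynomial in the input length, and the powers have polynomial length.

Any finite sequence of these answers is valid for all sufficiently small real $\varepsilon>0$. The run therefore ends within the bound of Theorem 3, and its output fits $\lambda$. □

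A *bracket* is an interval $[\alpha,\beta]$ with explicit critical endpoints that contains $\lambda^*$. We begin with $[\lambda_0,\lambda_1]$.

To *test* an explicit point $\theta$ of the bracket, find a basis $J$ that fits $\theta$, using Lemma 8 with exact values. If $\theta$ is low, replace $\alpha$ by the least number $\alpha'\ge\theta$ that equals $\lambda_1$ or is a root of a nonzero member of $\mathcal C_J$. Either $\alpha'=\theta$, or the signs of $\mathcal C_J$ are constant on $[\theta,\alpha')$ and all these points are low. In both cases $\alpha'\le\lambda^*$. If $\theta$ is high, replace $\beta$ symmetrically.

Thus a test moves one endpoint at least as far as $\theta$, and leaves it at a critical number. This is what allows Corollary 1 to be applied.

**Lemma 9.** *Let $P$ be a nonconstant coefficient polynomial of a minor, or a nonconstant member of some $\mathcal C_J$. In strongly polynomial time the bracket can be reduced so that either it is a single point, or $P$ has no zero on it and $\max|P|\le2^\vartheta\min|P|$ there.*

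**Proof.** We stop if the bracket ever becomes a point. First test the roots of $P$ and of its derivative, until none is interior to the bracket. Now $|P|$ is strictly monotone on the bracket. Let $u<v$ denote its current values at the endpoints, and let $v_0$ be the value of $v$ at this moment. If $u<t<v$, testing the point where $|P|=t$ results in $u\ge t$ or $v\le t$.

While $u=0$, take $t=v^2/(2v_0)$. Each test that does not end this stage at least squares the number $2v_0/v$, which starts at 2.

Once $u>0$, take $t=\sqrt{uv}$. Each test at least halves $\log(v/u)$.

The numbers $2v_0/v$ and $v/u$ are $h^{O(1)}$-algebraic, because the endpoints are critical. Corollary 1 bounds the length of the first stage by a polynomial. Applied to the sequence in reverse order, it also bounds the number of tests in the second stage while $v/u\ge2$. Another $O(\log(1/\vartheta))$ tests finish the reduction.

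Each test point is defined by a formula in a bounded number of variables, from $P$ and at most three critical numbers. The polynomials defining critical numbers are computed directly from the data. So degrees and lengths do not accumulate from one test to the next. □

**Proof of Theorem 5.** Apply Lemma 8 at the unknown point $\lambda^*$. A request for a constant polynomial is answered directly. For any other $P$, apply Lemma 9 and return $P(\alpha)$. This has the required accuracy, since $\lambda^*$ is in the bracket. We obtain a basis $J$ that fits $\lambda^*$.

Next apply Lemma 9 to each nonconstant member of $\mathcal C_J$. The signs of $\mathcal C_J$ are now constant on the closed bracket. Hence $J$ fits all its points, and these points are all low or all high. In the first case $\lambda^*=\beta$, and in the second $\lambda^*=\alpha$. The signs at $\alpha$ tell us which case holds. They also tell us whether the regularized solution at $\lambda^*$ has a finite limit, and $\mathcal C_J$ expresses that limit by rational functions. □

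The polynomial returned for $\lambda^*$ is linear or belongs to some $\mathcal C_J$. We use this for the degree bounds below.

**Corollary 2.** *Let the entries of $A(\lambda)$ and $p(\lambda)$ be polynomials, given by their full lists of coefficients, and let $[\lambda_0,\lambda_1]$ be a given interval containing $\lambda^*$. Suppose the system $A(\lambda)x\ge p(\lambda)$, $x\ge0$, is feasible for $\lambda_0\le\lambda<\lambda^*$ and infeasible for $\lambda^*<\lambda\le\lambda_1$. Then $\lambda^*$, and a feasible point at $\lambda^*$ if one exists, can be found in strongly polynomial time.*

**Proof.** Take $g=0$, $g_0=0$ and

$$M=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\-p\end{bmatrix}.$$

The first block of any solution of (4) is a feasible point. Conversely, a feasible $x$ gives the solution $(x,0)$. □

## 5. Quadratic fractional programming

**Proof of Theorem 1(i).** Find $x^0\in S$ by Corollary 2, with constant data and a one-point interval. Let $\lambda_0=0$, and let $\lambda_1$ be the objective value at $x^0$. As in [4], put

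$$f(\lambda)=\inf_{x\in S}\ \bigl\{\tfrac12x^T(C-\lambda D)x+(b-\lambda c)^Tx+a-\lambda d\bigr\}.$$

Since the denominator is positive, $f(\lambda)\ge0$ exactly when $\lambda\le\lambda^*$. For $\lambda\ge0$ this is a convex quadratic program. Its optimality conditions are (4), in the unknowns $(x,y)$, with

$$M(\lambda)=\begin{bmatrix}C-\lambda D&-A^T\\A&0\end{bmatrix},\qquad q(\lambda)=\begin{bmatrix}b-\lambda c\\-p\end{bmatrix}.$$

The matrix is monotone. By the Frank–Wolfe theorem, the conditions are solvable exactly when $f(\lambda)$ is finite [5]. At any solution, complementarity gives $x^T(C-\lambda D)x+(b-\lambda c)^Tx=p^Ty$. Therefore

$$f(\lambda)=a-\lambda d+\tfrac12(b-\lambda c)^Tx+\tfrac12p^Ty . \tag{8}$$

Take the right side of (8) as the affine function in Theorem 5. Conditions (a) and (b) hold, so we obtain $\lambda^*$. Since $f(\lambda^*)\ge0$, we also obtain a solution $(x,y)$ at $\lambda^*$. The infimum in (1) is attained exactly when (8) vanishes there, and $x$ is then a minimizer.

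The parameter occurs only in the first $n$ rows of $[I,-M-\varepsilon I,-q]$, and it occurs linearly. Every minor thus has degree at most $n$ in $\lambda$, and every member of $\mathcal C_J$ has degree at most $n+1$. □

## 6. Ratio games

**Proof of Theorem 1(ii).** The value of the matrix game $A-\lambda B$ is strictly decreasing in $\lambda$. It vanishes at $v$, and the optimal strategies of that game are optimal in (2) [18]. Hence the system

$$(A-\lambda B)^Tx\ge0,\qquad\sum_ix_i\ge1,\qquad x\ge0$$

is feasible exactly when $\lambda\le v$. Apply Corollary 2 with $\lambda_0=\min a_{ij}/b_{ij}$ and $\lambda_1=\max a_{ij}/b_{ij}$. We obtain $v$ and, after normalization, an optimal $x$. The same computation for $(-A^T,B^T)$, whose value is $-v$, gives an optimal $y$.

In the complementarity problem, $\lambda$ occurs linearly and only in one $m\times n$ block and one $n\times m$ block. So every minor has degree at most $2\min(m,n)$ in $\lambda$. □

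## 7. Further applications

In von Neumann's model of an expanding economy, $A$ and $B$ are nonnegative output and input matrices, and $B$ has no zero column. The expansion factor is the largest $\lambda$ for which the system $Ax\ge\lambda Bx$, $\sum x_j\ge1$, $x\ge0$ is feasible. It lies between 0 and $\max_j(\sum_ia_{ij}/\sum_ib_{ij})$. Corollary 2 therefore finds it, with an optimal intensity vector, in strongly polynomial time.

Next consider a discounted zero-sum stochastic game with $r$ states, stopping probability $\beta\in(0,1]$, and at most $n$ actions for each player in each state. For a pair $(i,j)$ of pure stationary strategies with transition matrix $Q_{ij}$, let $b_{ij}=\det(I-(1-\beta)Q_{ij})$, which is positive. Let $a_{ij}$ be the same determinant with the column of the initial state replaced by $\beta$ times the reward vector.

Attia and Oliu-Barton [2] prove that the discounted value is the unique $\lambda$ for which the matrix game $(a_{ij}-\lambda b_{ij})$ has value zero. It is thus the value of a ratio game with at most $n^r$ rows and columns, and Theorem 1 gives the following.

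**Corollary 3.** *For each fixed number of states, the value of a discounted zero-sum stochastic game can be found as an explicit number in strongly polynomial time. The discount is part of the input.*

## 8. On isolating intervals

Theorem 1 designates a root by its position, whereas [4] uses an interval. The change is necessary in our model, which has no rounding operation.

**Theorem 6.** *No algorithm using a bounded number of arithmetic operations and comparisons can return, for every $4\times4$ ratio game with integer data, a nonzero rational polynomial and the endpoints of an interval in which the value is its only root.*

**Proof.** For a positive perfect square $a$, take

$$A=\begin{bmatrix}1&a\\1&1\end{bmatrix}\otimes\begin{bmatrix}2&2\\1&2\end{bmatrix},\qquad B=A+I .$$

The Perron root of $A$ is $\rho=(1+\sqrt a)(2+\sqrt2)$. The left and right Perron vectors show that $v=\rho/(1+\rho)$.

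Every rational polynomial that vanishes at $v$ also vanishes at $v'=\rho'/(1+\rho')$, where $\rho'=(1+\sqrt a)(2-\sqrt2)$. So the left endpoint $t$ of the interval lies in $[v',v]$, and $\rho'\le t/(1-t)\le\rho$.

The algorithm has finitely many computation paths, so infinitely many squares $a$ follow the same one. On that path, $t/(1-t)$ is a fixed rational function of $a$. A nonzero rational function grows like an integer power of $a$, and so it cannot stay within constant factors of $\sqrt a$. □

## 9. Final remarks

(1) The final remarks of [4] observe that the method of [15] did not cover linear programs whose constraint matrix depends on the parameter. Corollary 2 covers them, for polynomial dependence of any degree, provided that feasibility changes only once on the given interval.

(2) Apart from Theorem 4, the proof of Theorem 1 uses only classical results. Theorem 4 is applied only to numbers whose lengths are polynomial in the dimensions.

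(3) Our argument treats one parameter. We have not considered problems that need several, such as minimizing the maximum of a fixed number of quadratic ratios.
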